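# A Poisson Threshold for Redundant Vaccine Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A peptide vaccine covers an individual $n$ times if that individual displays at least $n$ of its peptides. Dai and Gifford gave evidence that this form of population coverage has no constant factor approximation, using populations of which only a small part can be covered. We ask what is achievable when some design of the permitted size covers everyone. We give a deterministic polynomial time algorithm that then covers a fraction $\Pr[\mathrm{Poi}(n)\ge n]>1/2$ of the population $n$ times. This fraction is optimal for every $n$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. For $n=2$, and for the limiting value $1/2$, optimality needs only $\mathrm P\ne\mathrm{NP}$. We also determine the exact tradeoff between coverage and design size.

## 1 Introduction

A peptide can stimulate T cells only in individuals whose major histocompatibility complex (MHC) molecules display it. Display varies with genotype, and a displayed peptide may still fail to provoke a response. Liu et al. (2022) therefore proposed *max $n$-times coverage*: choose $k$ peptides so that as much of the population as possible receives at least $n$ hits.

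Dai and Gifford (2023) showed that a constant factor approximation to this problem would solve Gap-Small-Set Expansion. They replaced it with a submodular *diminishing returns* objective, and found experimentally that the resulting designs also have good $n$-times coverage.

In their hard instances, even the best design covers little of the population. Practical instances lie near the other extreme. For example, Liu et al. report a design of 19 peptides predicted to give 99.999% of the population at least five peptide-allele hits. This raises a question. *If $k$ peptides can cover everyone $n$ times, how much of the population can an efficient algorithm cover $n$ times?*

### 1.1 Our contribution

When hits count distinct displayed peptides, as they do in the diminishing returns objective, the answer is

$$\psi_n=\Pr[\mathrm{Poi}(n)\ge n].$$

The first values are $0.632$, $0.594$ and $0.577$, and the sequence decreases to $1/2$ (Teicher 1955).

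We attain $\psi_n$ by rounding a linear relaxation of the diminishing returns objective. That objective is thus an optimal surrogate on these instances, although optimizing it greedily can cover as little as $1/n$.

The main work is the matching hardness result. We construct instances on which it is hard to tell whether some design gives everyone $n$ hits, or every design has a hit count that is essentially dominated by $\mathrm{Poi}(n)$. The construction also determines the benefit of extra peptides and shows that our hypotheses are needed.

### 1.2 Related work

The case $n=1$ is the theorem of Feige (1998). For concave functions of the hit count, tight Poisson ratios were obtained by Barman et al. (2022), Dudycz et al. (2020), and Barman, Fawzi and Fermé (2021). Alimi et al. (2026) study the threshold objective for intervals.

We know of no earlier study of fully coverable instances for $n\ge2$. Padding Feige's instances gives an upper bound of $1-1/e$. The guarantee of Barman et al. (2022) implies coverage $1-n^{n+1}e^{-n}/n!$, which is $0.459$ for $n=2$ and vacuous for $n\ge7$. Their hardness analysis does not transfer, because concentrating hits on part of the population hurts a concave objective but can help a threshold.

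Our algorithm combines their linear program with pivotal rounding (Deville and Tillé 1998; Srinivasan 2001). The stability property that we use is due to Brändén and Jonasson (2012). Oveis Gharan, Saberi and Singh (2011) earlier combined stability with the extremal theorem of Hoeffding (1956).

Our reduction uses Feige's random partitions and the smoothness condition of Khot (2002). Holmerin and Khot (2004) and Khot (2006) used low degree polynomials to obtain smoothness and mixing together, for hardness results under subexponential time assumptions. We obtain both from the random curves used in self-correction (Beaver and Feigenbaum 1990; Gemmell and Sudan 1992). Averaging over separated scales appears in the hardness of unique coverage (Demaine et al. 2008).

### 1.3 Presentation

Section 2 states the problem. Section 3 describes the algorithm and the reduction, Section 4 derives the thresholds, and Section 5 discusses what remains open. All proofs are in Appendix A, with the longer ones preceded by an informal sketch.

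## 2 Coverable populations call for more than greedy selection

### 2.1 Preliminaries

Let $\mathcal P$ be the candidate peptides and $\mathcal M$ the genotypes, with frequencies $w(m)$ summing to 1. Genotype $m$ displays peptide $p$ with credence $q_{pm}$, independently over peptides. All input numbers are rational, and $[n]=\{1,\dots,n\}$.

A *design* is a set $S\subseteq\mathcal P$. Let $H_m(S)$ be the number of its peptides that $m$ displays. The $t$-times coverage and the diminishing returns objective with threshold $T$ are

$$\mathrm{Cov}_t(S)=\sum_m w(m)\Pr[H_m(S)\ge t],\qquad \mathcal F_{U_T}(S)=\sum_m w(m)\,\mathbb E[\min(H_m(S),T)].$$

Given a budget $k\le|\mathcal P|$, let $\mathrm{OPT}_n=\max_{|S|\le k}\mathrm{Cov}_n(S)$. As in the original definition of max $n$-times coverage, the budget is the only constraint.

**Definition 1.** An instance is *coverable* if $\mathrm{OPT}_n=1$. It is *binary* if every credence is 0 or 1.

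The original definition also lets one peptide hit a genotype several times. In such a *multiset instance*, each pair $(p,m)$ has a nonnegative integer multiplicity, and $H_m(S)$ is the sum of these over $p\in S$. We allow this only where stated.

### 2.2 Greedy selection can miss most of a coverable population

The Optivax-P algorithm of Dai and Gifford repeatedly adds a peptide with the largest gain in $\mathcal F_{U_T}$. It can saturate a small group and leave everyone else one hit short.

**Theorem 1.** For all integers $T\ge n\ge2$, there is a coverable binary instance on which greedy selection for $\mathcal F_{U_T}$, with unfavorable tie-breaking, has $n$-times coverage $1/T$.

## 3 Methods

### 3.1 Rounding the diminishing returns relaxation attains the Poisson tail

For $x\in[0,1]^{\mathcal P}$, put $\mu_m(x)=\sum_p q_{pm}x_p$. We relax $\mathcal F_{U_n}$ to the linear program

$$\max\ \sum_m w(m)\min(n,\mu_m(x))\quad\text{subject to}\quad x\in[0,1]^{\mathcal P},\ \ \sum_p x_p=k.\tag{1}$$

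Fix an order on the peptides. A *pivot* takes the first two fractional coordinates $x_i,x_j$, with sum $s$, and changes them as follows.

- If $s\le1$, they become $(s,0)$ with probability $x_i/s$, and $(0,s)$ otherwise.
- If $s>1$, they become $(1,s-1)$ with probability $(1-x_j)/(2-s)$, and $(s-1,1)$ otherwise.

We call the coordinate that receives $s$ or $s-1$ the *carrier*. A pivot preserves the sum of the coordinates and the expectation of each one. Repeated pivots therefore produce a random design of size $k$ with marginals $x$. Let $\Phi(x)$ be its expected $n$-times coverage.

> **Algorithm 1**
> 1. Compute an optimal solution $x$ of (1).
> 2. While $x$ is not integral, replace it by the outcome of the next pivot with the larger value of $\Phi$.
> 3. Return $\hat S=\{p:x_p=1\}$.

**Runtime analysis.** During random pivoting, the carrier's value after each step is deterministic, and only its identity is random. For each genotype, we can therefore compute the distribution of hits by dynamic programming. The state consists of the step, the carrier, and the number of hits from peptides already fixed at 1. This evaluates $\Phi$ exactly in polynomial time, and there are at most $|\mathcal P|$ pivots. The algorithm is polynomial even when $n$ is part of the input.

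**Approximation ratio.** The guarantee allows arbitrary credences and a small uncoverable fraction.

**Theorem 2.** Algorithm 1 returns a design of size $k$ with

$$\mathrm{Cov}_n(\hat S)\ge\psi_n-n(1-\mathrm{OPT}_n).$$

### 3.2 Smooth and mixing games force Poisson hit counts

A hard instance must defeat two strategies. A design could choose near duplicate peptides, so that hits arrive in groups. It could also spend its budget on a subpopulation. The two properties below address these strategies in turn.

**Definition 2.** A *game* has a set $B$ of blocks with label set $L$, and a set of probes with label set $\Gamma$. It has an explicitly listed distribution on *links* $(b,r,\pi)$, where $b$ is uniform on $B$, $r$ is a probe, and $\pi:L\to\Gamma$. Its *value* is the maximum, over labelings, of the probability that $\pi$ maps the label of $b$ to the label of $r$. The game is

- *$\delta$-smooth* if $\Pr[\pi(g)=\pi(g')\mid b]\le\delta$ for all blocks $b$ and labels $g\ne g'$;
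- *$\delta$-mixing* if $\mathrm{Var}(\mathbb E[\ell(b)\mid r])\le\delta\,\mathrm{Var}(\ell(b))$ for all $\ell:B\to\mathbb R$.

Throughout, $N$ is the size of a 3SAT formula, and implicit constants may depend on fixed parameters.

**Theorem 3.** For every $\delta>0$, there is a reduction in time $N^{O(\log\log N)}$ from 3SAT to $\delta$-smooth, $\delta$-mixing games with $|B|\ge N$ and $|\Gamma|=O(\log N)$. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\delta$. Without the mixing requirement, polynomial time suffices.

We state the reduction to vaccine design in a form that covers all our applications. A *pattern* is a random vector $Y\in\{0,\dots,n\}^n$ with rational probabilities and identically distributed coordinates. For $t\ge1$, let $\Psi_t(\lambda)$ be the probability that the sum of $\mathrm{Poi}(\lambda)$ independent copies of $Y_1$ is at least $t$. The main case is $Y=(1,\dots,1)$, where $\Psi_t(\lambda)=\Pr[\mathrm{Poi}(\lambda)\ge t]$.

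**Theorem 4.** Fix $n\ge1$, $\beta\ge1$, $\epsilon>0$ and a pattern $Y$. There is a reduction in time $N^{O(\log\log N)}$ from 3SAT to multiset instances with $k\ge N$ such that:

1. If the formula is satisfiable, some design of size $k$ has $\mathrm{Cov}_t\ge\Pr[Y_1+\dots+Y_n\ge t]$ for all $t$.
2. Otherwise, every design $S$ of size at most $\beta k$ has $\mathrm{Cov}_t(S)\le\Psi_t(\beta n)+\epsilon$ for all $t$.

The instances are binary if $Y$ is binary. A polynomial time reduction gives the same conclusions with $\Psi_t(\beta n)$ replaced by $\mathbb E[\Psi_t(\Lambda)]$, where $\Lambda\ge0$ is a random variable depending on $S$ with $\mathbb E\Lambda\le\beta n$.

## 4 Results

We write (H) for the assumption $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, which Feige (1998) used for set cover.

### 4.1 The Poisson tail cannot be improved

**Theorem 5.** Fix $n$. Suppose that a polynomial time algorithm returns at most $k$ peptides with $\mathrm{Cov}_n\ge\rho$ on every coverable binary instance.

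1. Under (H), $\rho\le\psi_n$.
2. If $\mathrm P\ne\mathrm{NP}$ and $n=2$, then $\rho\le\psi_2=1-3e^{-2}$.
3. If $\mathrm P\ne\mathrm{NP}$, then $\rho\le1/2+C/\sqrt n$ for an absolute constant $C$.

In particular, unless $\mathrm P=\mathrm{NP}$, the best guarantee that holds for all $n$ is exactly $1/2$.

### 4.2 The benefit of extra peptides can be determined exactly

**Theorem 6.** Fix $n$ and a rational $\beta\ge1$. On coverable binary instances, a deterministic polynomial time algorithm finds at most $\lceil\beta k\rceil$ peptides with $n$-times coverage at least

$$\min_{1\le j\le n}\Pr[\mathrm{Poi}(\beta j)\ge j].$$

Under (H), no larger constant can be guaranteed with this many peptides.

### 4.3 Coverability and distinct hits are both needed

**Theorem 7.** Assume (H), and fix $n\ge2$, $\epsilon>0$ and a rational $\eta\in(0,1)$. No polynomial time algorithm using at most $k$ peptides can guarantee either of the following:

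1. $\mathrm{Cov}_n\ge e^{-\eta^2n/2}+\epsilon$ on binary instances with $\mathrm{OPT}_n\ge1-\eta$.
2. $\mathrm{Cov}_n\ge\eta+e^{-\eta^2n/2}+\epsilon$ on coverable multiset instances.

Thus no positive guarantee independent of $n$ survives if 1% of the population may be uncoverable. With unrestricted multiplicities, taking $\eta$ close to $\sqrt{\ln n/n}$ limits the guarantee to $O(\sqrt{\log n/n})$.

## 5 Discussion

On coverable instances, the diminishing returns relaxation gives the best possible guarantee for the threshold objective it was introduced to replace. These are worst case statements, and we have not tested Algorithm 1 on vaccine data.

Three questions remain open. For fixed $n\ge3$, our proof of the exact constant uses (H), and a polynomial time version of Theorem 3 would replace it with $\mathrm P\ne\mathrm{NP}$. Theorems 2 and 7 leave a gap when the uncoverable fraction is between about $1/n$ and $1/\sqrt n$. Finally, we do not know the threshold for bounded multiplicities, such as the bound of six that arises when hits are counted per allele.

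## A Proofs

### A.1 Proof of Theorem 1

Let the genotypes be $[T]^3$ with uniform weights, and let $k=nT$. Describing each peptide by the genotypes that display it, take

- $n$ copies of $\{m_3=c\}$ for each $c\in[T]$;
- $T$ copies of $\{m_1=1\}$;
- $n-1$ copies of $\{m_1\ne1,\ m_2=c\}$ for each $c\in[T]$.

The first family has $k$ members and covers everyone $n$ times.

No gain exceeds $1/T$, so greedy selection may begin with the whole second family. This saturates $\{m_1=1\}$, after which no gain exceeds $(T-1)/T^2$. The members of the third family attain this gain one after another, since $n-1<T$. Taking them all exhausts the budget, and only $\{m_1=1\}$ is covered $n$ times. ∎

### A.2 Proof of Theorem 2

*Sketch.* After random pivoting, each genotype's hit count is distributed as a sum of independent Bernoulli variables. At thresholds no larger than the mean, such a sum does at least as well as a Poisson variable.

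**Lemma 1.** Let $S$ result from random pivoting on a vector $x\in[0,1]^{\mathcal P}$ with integer sum. Retain each $p\in S$ independently with probability $q_p$. The number $H$ of retained peptides is distributed as a sum of independent Bernoulli variables.

*Proof.* Let $\mathbb H$ be the open upper half-plane. We show that $G_x(z)=\mathbb E\prod_{p\in S}z_p$ is nonzero when all $z_p\in\mathbb H$, by induction on the number of fractional coordinates. For integral $x$, it is a monomial.

Otherwise, let the first pivot act on $i,j$, and let $\theta$ be the probability of its first outcome. Both coordinates precede every other fractional coordinate, so the two continuations differ only by exchanging the names $i$ and $j$. Omit whichever of the two is not the carrier, and write the generating polynomial of the continuation as $G_0+z_*G_1$, where $z_*$ is the carrier's variable. By induction, this is nonzero when its variables lie in $\mathbb H$.

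Put $\zeta=\theta z_i+(1-\theta)z_j\in\mathbb H$. If $s\le1$, then $G_x=G_0+\zeta G_1\ne0$. If $s>1$, then

$$G_x=\zeta G_0+z_iz_jG_1=\zeta\,(G_0+\zeta'G_1),\qquad \zeta'=\Big(\frac{\theta}{z_j}+\frac{1-\theta}{z_i}\Big)^{-1}\in\mathbb H,$$

so again $G_x\ne0$.

Substituting $z_p=1-q_p+q_pz$ gives $\mathbb E z^H$. If every $q_p>0$, this polynomial has no zero in $\mathbb H$. Hurwitz's theorem extends this to $q_p=0$, since the limiting polynomial equals 1 at $z=1$. The coefficients are nonnegative, so all roots are real and nonpositive. The polynomial therefore factors into Bernoulli generating functions. ∎

Hoeffding (1956) proved that a sum $X$ of $R$ independent Bernoulli variables with total mean $\mu$ satisfies $\Pr[X\ge t]\ge\Pr[\mathrm{Bin}(R,\mu/R)\ge t]$ for integers $t\le\mu$. Padding with zero variables and letting $R\to\infty$ gives

$$\Pr[X\ge t]\ge\Pr[\mathrm{Poi}(\mu)\ge t]\qquad(t\le\mu).\tag{2}$$

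Let $x$ solve (1), and put $d_m=n-\min(n,\mu_m(x))$. Let $S^*$ be a design of size $k$ attaining $\mathrm{OPT}_n$. By Jensen's inequality, the value of (1) is at least $\mathcal F_{U_n}(S^*)\ge n\,\mathrm{OPT}_n$. Hence

$$\sum_m w(m)d_m\le n(1-\mathrm{OPT}_n).$$

After random pivoting, $H_m$ has mean $\mu_m(x)$. If $d_m\le1$, adding an independent Bernoulli variable of mean $d_m$ raises the mean to at least $n$ and changes the count with probability $d_m$. Lemma 1 and (2) then give

$$\Pr[H_m\ge n]\ge\psi_n-d_m.$$

This also holds trivially when $d_m>1$. Thus $\Phi(x)\ge\psi_n-n(1-\mathrm{OPT}_n)$.

Finally, $\Phi(x)$ is a weighted average of its values at the two outcomes of the next pivot. Algorithm 1 therefore never decreases $\Phi$, and at termination $\Phi=\mathrm{Cov}_n(\hat S)$. ∎

### A.3 Proof of Theorem 3

*Sketch.* We encode a labeling as a polynomial and let each block hold its restriction to a random curve. Different restrictions disagree at most points, which gives smoothness. Points on the curve are pairwise independent, which gives mixing.

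The PCP theorem and parallel repetition give a polynomial time reduction from 3SAT to games with constant size label sets, with value 1 in the satisfiable case and at most $\delta$ otherwise (Arora et al. 1998; Raz 1998; see Feige 1998 for the regular form). Call this the base game, with blocks $B_0$ and label sets $L_0,\Gamma_0$. By taking disjoint copies, assume $|B_0|\ge\max(N,2)$.

**Construction.** Put $D=\lceil1/\delta\rceil$ and $d=\lceil D\log_2|B_0|\rceil$. Fix an injection $\xi:B_0^D\to\{0,1\}^d$. Choose a prime field $\mathbb F$ of size $O(\log N)$ with $|\mathbb F|>\max(2dD,|L_0|^D)$, and identify $L_0^D$ with a subset of $\mathbb F$. Fix distinct nonzero elements $s_{ij}\in\mathbb F$ for $i\in[D]$ and $j\in[2d]$.

A block is a triple $b=(\mathbf u,y,y')\in B_0^D\times\mathbb F^d\times\mathbb F^d$. It defines the curve

$$\gamma_b(s)=\xi(\mathbf u)+sy+s^2y'.$$

A block label is a univariate polynomial $g$ of degree at most $2d$ with $g(0)\in L_0^D$.

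To draw a link at $b$, choose $(i,j)$ uniformly and draw a base link $(u_i,v,\pi_0)$ at $u_i$. Set

$$r=(i,j,v,\gamma_b(s_{ij})),\qquad \pi(g)=\big(\pi_0(g(0)_i),\ g(s_{ij})\big).$$

Then $\Gamma=\Gamma_0\times\mathbb F$ has size $O(\log N)$. The construction takes time $\mathrm{poly}(N)\,|\mathbb F|^{O(d)}=N^{O(\log\log N)}$.

**Completeness.** Take a perfect labeling of the base game. Let $P:\mathbb F^d\to\mathbb F$ be a multilinear polynomial whose value at each $\xi(\mathbf u)$ is the tuple of labels of $\mathbf u$. Label $b$ by $P\circ\gamma_b$. Label the probe $(i,j,v,z)$ by the label of $v$ together with $P(z)$. Every link is satisfied.

**Soundness.** Put $z=\gamma_b(s_{ij})$ and $\omega=(i,j,\mathbf u_{-i},y',z)$, where $\mathbf u_{-i}$ omits coordinate $i$. Since $y$ is uniform and $s_{ij}\ne0$, the variable $\omega$ is independent of the base link $(u_i,v,\pi_0)$.

Given $\omega$, the block is determined by $u_i$ and the probe by $v$. Any labeling thus induces a base labeling, using $g(0)_i$ for blocks and the first component for probes. Its success probability conditional on $\omega$ is therefore at most the base value.

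**Smoothness.** Two distinct labels agree on at most $2d$ of the $2dD$ points $s_{ij}$. They have the same image under $\pi$ with probability at most $1/D\le\delta$.

**Mixing.** Draw $b$, and draw a base link at each $u_i$ independently, with probe $v_i$. Put $r_{ij}=(i,j,v_i,\gamma_b(s_{ij}))$. The $v_i$ are independent. For distinct nonzero $s,s'$, the pair $(\gamma_b(s),\gamma_b(s'))$ is uniform given $\mathbf u$ and the base links, since $ss'(s'-s)\ne0$. Hence $r_{1j},\dots,r_{Dj}$ are pairwise independent for each $j$.

Let $\ell$ have mean zero, and put $f_{ij}=\mathbb E[\ell(b)\mid r_{ij}]$. For fixed $j$ these variables are orthogonal, and $\mathbb E[\ell f_{ij}]=\mathbb E[f_{ij}^2]$. Therefore

$$0\le\mathbb E\Big[\big(\ell-\sum_i f_{ij}\big)^2\Big]=\mathbb E[\ell^2]-\sum_i\mathbb E[f_{ij}^2].$$

The variance of $\mathbb E[\ell\mid r]$ is the average of $\mathbb E[f_{ij}^2]$ over $(i,j)$, so it is at most $\mathrm{Var}(\ell)/D$.

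**The polynomial time version.** Use blocks $\mathbf u\in B_0^D$ and labels $g\in L_0^D$. Choose $i$ uniformly, draw a base link $(u_i,v,\pi_0)$, and set

$$r=(i,v,\mathbf u_{-i}),\qquad \pi(g)=(\pi_0(g_i),g_{-i}).$$

Completeness is immediate, and soundness follows by conditioning on $(i,\mathbf u_{-i})$. Distinct labels can have the same image only if $i$ is the unique coordinate where they differ, which has probability at most $1/D$. ∎

### A.4 Proof of Theorem 4

*Sketch.* A design assigns lists of labels to blocks, and each genotype samples many blocks that share a probe. We randomize the sample size over many scales, so lists comparable to it contribute little. Much longer lists are rarely sampled. Labels in much shorter lists produce independent rare hits, and mixing makes the number of these labels nearly the same for all genotypes.

Put $K=\beta n$. Choose an integer $A\ge2$ with

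$$3K/A+\sqrt{2nK/A}\le\epsilon/2.$$

Let $h_*=A^{2A}$, and choose $0<\delta\le1/h_*$ with $n^2h_*^4\delta\le\epsilon/2$. Apply Theorem 3 with this $\delta$.

**Construction.** The peptides are $[n]\times B\times L$, and $k=n|B|$. The genotypes are the outcomes of the following experiment, weighted by their probabilities.

1. Choose $h$ uniformly from $\{A^2,A^4,\dots,A^{2A}\}$.
2. Draw a probe $r$ from its marginal distribution. For each *slot* $(a,c)\in[n]\times[h]$, independently draw a link $(b_{ac},r,\pi_{ac})$ conditional on $r$.
3. For each $\alpha\in\Gamma$, draw a copy $Y(\alpha)$ of the pattern and uniform values $\phi_1(\alpha),\dots,\phi_n(\alpha)\in[h]$, all independently.

For a slot $(a,c)$ and a label $g$, let $\alpha=\pi_{ac}(g)$. If $\phi_a(\alpha)=c$, the slot *offers* $Y_a(\alpha)$ hits to the peptide $(a,b_{ac},g)$. The multiplicity of a peptide in this genotype is its largest offer, or zero if it has none. Binary patterns thus give binary instances.

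Steps 1 and 2 have polynomially many outcomes in the size of the game. Step 3 has $2^{O(|\Gamma|)}=\mathrm{poly}(N)$ outcomes. This gives the stated running times.

**Completeness.** Given a perfect labeling with block labels $g_b$, choose all peptides $(a,b,g_b)$. Let $\alpha$ be the label of $r$. For each $a$, the slot $(a,\phi_a(\alpha))$ offers $Y_a(\alpha)$ hits to a chosen peptide. These $n$ peptides are distinct, so the genotype receives at least $\sum_aY_a(\alpha)$ hits.

**Soundness.** Suppose the game has value at most $\delta$, and let $|S|\le\beta k$. Define $S_a(b)=\{g:(a,b,g)\in S\}$ and $\ell_a(b)=|S_a(b)|$. For a uniform block,

$$\sum_a\mathbb E\ell_a=|S|/|B|\le K.$$

An *entry* is a triple $(a,c,g)$ with $g\in S_a(b_{ac})$. Its *image* is $\pi_{ac}(g)$, and it *fires* if $\phi_a(\pi_{ac}(g))=c$. Given steps 1 and 2, each entry fires with probability $1/h$. The hit count is at most the sum of the offers of the entries that fire.

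Call a slot and its entries *light* if $\ell_a(b_{ac})\le h/A$, *heavy* if $\ell_a(b_{ac})>hA$, and *medium* otherwise.

*Heavy slots.* Each $b_{ac}$ is uniform on $B$. By Markov's inequality and a union bound, the probability that some slot is heavy is at most

$$\sum_a h\cdot\frac{\mathbb E\ell_a}{hA}\le\frac KA.$$

*Medium slots.* The intervals $(h/A,hA]$ are disjoint for the $A$ choices of $h$. The expected number of medium entries that fire is therefore

$$\frac1A\sum_h\sum_a\mathbb E\big[\ell_a\mathbf 1_{h/A<\ell_a\le hA}\big]\le\frac KA.$$

*Collisions.* Fix $h$. Say that two distinct light entries *collide* if they have the same image. By smoothness, a collision within a given slot has probability at most $h^2\delta$.

For two different slots $(a,c)$ and $(a',c')$, consider the following random labeling of the game. Each block $b$ takes a uniform member of $S_a(b)$. Each probe $r$ independently draws a link $(b',r,\pi')$ conditional on $r$, and takes the image under $\pi'$ of a uniform member of $S_{a'}(b')$. An arbitrary label is used whenever a list is empty.

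The expected value of this labeling is at least $h^{-2}$ times the probability of a collision between the two slots. That probability is thus at most $h^2\delta$. Summing over slots and pairs of slots, the probability of any collision is at most $n^2h_*^4\delta\le\epsilon/2$.

*Light slots.* Let $M$ be the number of light entries, and put $\Lambda=M/h$. Then $\mathbb E[\Lambda\mid h]\le K$. Condition on an outcome of steps 1 and 2 with no collision. The light entries have distinct images, so they fire independently, and their offers are independent copies of $Y_1$.

By Le Cam's inequality, $\mathrm{Bin}(M,1/h)$ is within $M/h^2=\Lambda/h$ of $\mathrm{Poi}(\Lambda)$ in total variation. The light offers therefore sum to at least $t$ with probability at most $\Psi_t(\Lambda)+\Lambda/h$. Since $h\ge A$, combining the four estimates gives

$$\mathrm{Cov}_t(S)\le\mathbb E[\Psi_t(\Lambda)]+3K/A+\epsilon/2.\tag{3}$$

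We have not yet used mixing, so this proves the polynomial time version.

*Concentration.* Now assume mixing, and fix $h$. Put $\ell'_a=\ell_a\mathbf 1_{\ell_a\le h/A}$ and $\Lambda_a=h^{-1}\sum_c\ell'_a(b_{ac})$, so that $\Lambda=\sum_a\Lambda_a$. The blocks $b_{ac}$ are independent given $r$. The law of total variance and $\delta\le1/h$ give

$$\mathrm{Var}(\Lambda_a)\le\Big(\delta+\frac1h\Big)\mathbb E[(\ell'_a)^2]\le\frac2h\cdot\frac hA\,\mathbb E\ell_a=\frac{2\,\mathbb E\ell_a}{A}.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E|\Lambda-\mathbb E\Lambda|\le\sum_a\sqrt{2\,\mathbb E\ell_a/A}\le\sqrt{2nK/A}.$$

The function $\Psi_t$ is nondecreasing. It is also 1-Lipschitz, since raising the Poisson mean by $s$ adds a summand with probability at most $s$. Hence $\mathbb E[\Psi_t(\Lambda)\mid h]\le\Psi_t(K)+\sqrt{2nK/A}$ for every $h$. Substituting into (3) gives $\mathrm{Cov}_t(S)\le\Psi_t(K)+\epsilon$. ∎

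### A.5 Proof of Theorem 5

In each part, the assumed algorithm would decide an NP-hard problem: run it within its time bound on the constructed instance, and check the size and coverage of its output.

**Part 1.** Apply Theorem 4 with $Y=(1,\dots,1)$, $\beta=1$, $t=n$ and $\epsilon<\rho-\psi_n$. Satisfiable formulas give coverable instances. Otherwise, every design of size at most $k$ has coverage below $\rho$.

**Part 2.** Use the polynomial time version with the same parameters. Here $\Psi_2(\lambda)=1-e^{-\lambda}(1+\lambda)$, which is convex on $[0,1]$ and concave on $[1,\infty)$. Its tangent at 2 is

$$\tau(\lambda)=1-7e^{-2}+2e^{-2}\lambda.$$

Concavity gives $\Psi_2\le\tau$ on $[1,\infty)$. Since $\tau(0)>0=\Psi_2(0)$, convexity extends this to $[0,1]$. Therefore $\mathbb E[\Psi_2(\Lambda)]\le\tau(2)=\psi_2$ whenever $\mathbb E\Lambda\le2$.

**Part 3.** Petrank (1994) showed that the following is NP-hard for some constants $\kappa$ and $\gamma>0$. Given triples on a set of $3k$ elements, each in at most $\kappa$ triples, distinguish the existence of a perfect matching from the case where every matching has at most $(1-\gamma)k$ triples. We may assume that $k$ is large and that there are at least $k$ triples.

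Let the peptides be the triples. A genotype is a uniform $n$-tuple of elements, conditioned on no two being equal or lying in a common triple. It displays the triples that contain one of its elements. A perfect matching gives every genotype $n$ hits. The conditioning changes probabilities by only $O(n^2\kappa/k)$.

In the other case, take any $k$ triples, and suppose that they miss $z$ elements. They then have exactly $z$ repeated incidences, so deleting at most $z$ triples leaves a matching. Hence $z\ge\gamma k$.

Let $W$ count the chosen triples containing a uniform element. Then $\mathbb EW=1$, $|W-1|\le\kappa$ and $\mathrm{Var}(W)\ge\Pr[W=0]\ge\gamma/3$. For independent copies of $W$, the Berry–Esseen theorem gives

$$\Pr[W_1+\dots+W_n\ge n]\le\frac12+\frac{\mathbb E|W-1|^3}{\mathrm{Var}(W)^{3/2}\sqrt n}\le\frac12+\kappa\sqrt{\frac{3}{\gamma n}}.$$

This bounds the coverage up to an error that vanishes as $k\to\infty$, so we may take $C=\kappa\sqrt{3/\gamma}$. ∎

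### A.6 Proof of Theorem 6

On a coverable instance, an optimal solution $x$ of (1) has $\mu_m(x)\ge n$ for every genotype of positive weight. Put $x'_p=\min(1,\beta x_p)$, and raise coordinates within $[0,1]$ until their sum reaches its ceiling. This sum is at most $\lceil\beta k\rceil$.

Suppose that such a genotype displays $i$ peptides with $x'_p=1$. If $i\ge n$, it is always covered. Otherwise, put $j=n-i$. Its other displayed peptides have total $x$-value at least $j$, and hence total $x'$-value at least $\beta j$. By Lemma 1 and (2), random pivoting selects at least $j$ of them with probability at least $\Pr[\mathrm{Poi}(\beta j)\ge j]$. Running steps 2 and 3 of Algorithm 1 on $x'$ gives the guarantee.

For hardness, let $j$ attain the minimum and fix $\beta'>\beta$. Apply Theorem 4 with $j$ in place of $n$, the all-ones pattern, and $\beta'$ in place of $\beta$. Add $n-j$ peptides displayed by everyone, and raise the budget to $k'=k+n-j$.

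Satisfiable formulas give coverable instances. For large $N$ we have $\lceil\beta k'\rceil\le\beta'k$. In the unsatisfiable case, every permitted design therefore has $n$-times coverage at most $\Pr[\mathrm{Poi}(\beta'j)\ge j]+\epsilon$. Taking $\beta'-\beta$ and $\epsilon$ sufficiently small completes the proof. ∎

### A.7 Proof of Theorem 7

The Chernoff bound gives

$$\Pr[\mathrm{Poi}((1-\eta)n)\ge n]\le e^{n(\eta+\ln(1-\eta))}\le e^{-\eta^2n/2}.\tag{4}$$

We apply Theorem 4 with $\beta=1$, $t=n$ and error $\epsilon/2$.

**Part 1.** Let $Y$ be all ones with probability $1-\eta$, and all zeros otherwise. Satisfiable formulas give $\mathrm{OPT}_n\ge1-\eta$, and $\Psi_n(n)$ is the left side of (4).

**Part 2.** Let $Y$ be all ones with probability $1-\eta$. Otherwise, let one uniformly chosen coordinate equal $n$ and the rest equal zero. The coordinates always sum to $n$, so satisfiable formulas give coverable instances.

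Among $\mathrm{Poi}(n)$ independent copies of $Y_1$, the number equal to $n$ is $\mathrm{Poi}(\eta)$ and the number equal to 1 is $\mathrm{Poi}((1-\eta)n)$. A union bound and (4) give $\Psi_n(n)\le\eta+e^{-\eta^2n/2}$. ∎
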